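# Subpath inequalities for resource constrained shortest paths: strong NP-hardness in general digraphs, and a stronger class with polynomial separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Horváth and Kis proved, by reduction from the knapsack problem, that restricted separation problems for subpath precedence and infeasible subpath inequalities are NP-hard. We strengthen this result for elementary subpaths, and we show how to bypass it. In general digraphs both families are strongly NP-hard to separate, even with one resource, weights in $\{0,1,2\}$, and a half-integral vertex of the LP relaxation. In acyclic digraphs they remain NP-hard with no restriction on the subpaths, but admit pseudo-polynomial algorithms and a fully polynomial additive approximation scheme. We also introduce *bundle inequalities*, which imply both families and can be separated exactly in strongly polynomial time. This holds for cyclic and acyclic digraphs and any number of resources, provided that no resource has a negative cycle. Thus optimizing over the subpath inequalities is NP-hard, while a bound at least as strong is computable in polynomial time.

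*Keywords:* Resource constrained shortest path, Valid inequalities, Separation, Computational complexity

## 1. Introduction

An instance of the resource constrained shortest path problem (RCSPP) consists of a digraph $G=(V,E)$, distinct nodes $s$ and $t$, arc costs $c\in\mathbb Z^E$, and $m$ resources. Resource $r$ has arc weights $w^r\in\mathbb Z^E$ and a bound $W^r\in\mathbb Z$. As usual, no cycle may have negative weight for any resource. We take $G$ to have no loops or parallel arcs, no arcs entering $s$, and no arcs leaving $t$. *All paths and subpaths in this paper are elementary.* An $s$–$t$ path $P$ is *feasible* if $w^r(P)\le W^r$ for every $r$, and the task is to find a cheapest feasible path.

The LP relaxation minimizes $c^Tx$ over the polytope $Q$ of points $x\in[0,1]^E$ with

$$x(\delta^{out}(v))-x(\delta^{in}(v))=\begin{cases}1&v=s,\\-1&v=t,\\0&\text{otherwise,}\end{cases}\qquad v\in V, \tag{1}$$

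$$\sum_{e\in E}w^r_ex_e\le W^r,\qquad r=1,\dots,m. \tag{2}$$

If $G$ has cycles, one may add the subtour elimination constraints

$$x(\gamma(S))\le |S|-1,\qquad \emptyset\ne S\subset V, \tag{3}$$

where $\gamma(S)$ is the set of arcs with both ends in $S$.

Garcia [7] strengthened $Q$ by node precedence, cut precedence and subpath precedence inequalities. He separated the first two classes in polynomial time and left the complexity of the third open. Horváth and Kis [10] added cut based and infeasible subpath inequalities. They proved weak NP-hardness of separation for the two subpath families, under restrictions recalled in Section 2.3, and used a heuristic in their Branch-and-Cut code. We know of no later progress on these separation problems.

Related infeasible path constraints occur in routing with time windows, see Ascheuer et al. [1] and Kallehauge et al. [12]. In [1], violated tournament constraints are found by enumerating only those paths that can still lead to a violation. Our algorithm uses the same idea. It is also well known that an intractable class may be implied by a tractable one: the orthonormal representation constraints for stable sets imply the clique constraints [8, Chapter 9]. Hardness of separation at LP vertices has been studied for knapsack cuts [2, 13], and at half-integral points for comb inequalities [3].

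**Our results.** We prove the following.

- We define bundle inequalities, which imply both subpath families and their reverse forms. They can be separated exactly in strongly polynomial time, with $m$ part of the input (Theorem 1). They can cut off points that satisfy all the RCSPP inequalities named above (Example 1).
- In acyclic digraphs with one resource, separation of either subpath family is NP-complete without the restrictions of [10]. This holds even at points satisfying all node precedence, cut precedence and cut based inequalities (Theorem 2).
- In general digraphs both problems are strongly NP-complete. With one resource, weights in $\{0,1,2\}$ and $W=5$, it is NP-hard to distinguish violation $1/2$ from no violation at a half-integral vertex of $Q$ (Theorem 3).
- Unless P = NP, Theorem 3 needs cycles. Acyclic digraphs admit pseudo-polynomial exact separation and a fully polynomial additive approximation scheme (Proposition 6).

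**Structure of the paper.** Section 2 recalls the known inequalities and complexity results. Section 3 presents the bundle inequalities and their separation. Section 4 determines the complexity of the original families, and Section 5 concludes.

**Notation.** Let $n=|V|$. The arcs entering and leaving $v$ form the sets $\delta^{in}(v)$ and $\delta^{out}(v)$. For $A\subseteq E$, we call $x(A)=\sum_{e\in A}x_e$ the *value* of $A$. The minimum $w^r$-weight of a $u$–$v$ path is $\sigma^r_{u,v}$. It is $0$ if $u=v$, and $\infty$ if there is no such path. We omit $r$ when $m=1$. Appending the arc $a$ to the path $\pi$ gives $\pi\oplus a$. The incidence vector of a path $P$ is $x^P$, and the *RCSPP polytope* $Q_I$ is the convex hull of the vectors $x^P$ of feasible paths. The *violation* of a $\le$-inequality is its left-hand side minus its right-hand side.

## 2. Preliminaries and related work

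### 2.1. Subpath inequalities

Let $\pi=(i_1,\dots,i_p)$ be a path with arcs $e_k=(i_k,i_{k+1})$. Write $\pi_k=(i_1,\dots,i_k)$ and $\bar\pi_k=(i_k,\dots,i_p)$. The path is an *infeasible subpath* for resource $r$ if

$$\sigma^r_{s,i_1}+w^r(\pi)+\sigma^r_{i_p,t}>W^r .$$

A *deviation* at $i_k$ is an arc $a=(i_k,j)$ with $j\notin\{i_1,\dots,i_{k+1}\}$.

Suppose that $\pi$ is infeasible for $r$ and $p\ge3$. Let $F_{\pi,r}$ consist of the deviations $a=(i_k,j)$, $2\le k\le p-1$, with

$$\sigma^r_{s,i_1}+w^r(\pi_k)+w^r_a+\sigma^r_{j,t}\le W^r .$$

Garcia's *subpath precedence inequality* [7] is

$$x_{e_1}\le x(F_{\pi,r}). \tag{4}$$

For $p=3$ it is a node precedence inequality.

Suppose further that $p\ge4$ and that $G$ has no path from $i_p$ to $i_1$. Let $\tilde F_{\pi,r}$ consist of the deviations $a=(i_k,j)$, $2\le k\le p-2$, with

$$\sigma^r_{s,i_1}+w^r(\pi_k)+w^r_a+\sigma^r_{j,i_{p-1}}+w^r_{e_{p-1}}+\sigma^r_{i_p,t}\le W^r .$$

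The *infeasible subpath inequality* of Horváth and Kis [10] is

$$x_{e_1}+x_{e_{p-1}}-1\le x(\tilde F_{\pi,r}). \tag{5}$$

The *reverse* inequalities arise by reversing all arcs and exchanging $s$ and $t$. To state them directly, call $a=(j,i_k)$ a *reverse deviation* if $j\notin\{i_{k-1},\dots,i_p\}$. The reverse of (4) bounds $x_{e_{p-1}}$ by the value of the reverse deviations with $2\le k\le p-1$ and

$$\sigma^r_{s,j}+w^r_a+w^r(\bar\pi_k)+\sigma^r_{i_p,t}\le W^r .$$

The reverse of (5) keeps the left-hand side of (5). It uses $3\le k\le p-1$, and replaces $\sigma^r_{s,j}$ in this test by $\sigma^r_{s,i_1}+w^r_{e_1}+\sigma^r_{i_2,j}$.

We call these four families the *subpath inequalities*. The points of $Q$ satisfying all of them form the polytope $Q_{sub}$.

### 2.2. Cut inequalities

A sequence of arcs $a_1,\dots,a_l$ is *compatible* if, for every $r$,

$$\sigma^r_{s,tail(a_1)}+\sum_{i=1}^l w^r_{a_i}+\sum_{i=1}^{l-1}\sigma^r_{head(a_i),tail(a_{i+1})}+\sigma^r_{head(a_l),t}\le W^r .$$

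We refer to the node precedence, cut precedence and cut based inequalities, that is, (8)–(11) and (17)–(19) of [10], as *cut inequalities*. They are separable in polynomial time [7, 10], and all have the following form.

Fix an arc $e$, or two arcs $e,f$ with no path from $head(f)$ to $tail(e)$. These arcs split any $s$–$t$ path containing them into two or three segments. Choose a segment and a directed cut that separates its first node from its last. Form $K$ from the cut by discarding some arcs. Each discarded arc must either give an incompatible sequence with the fixed arcs when placed in that segment, or be unusable there by an elementary path. The inequality is $x_e\le x(K)$, or $x_e+x_f-1\le x(K)$.

Call an $s$–$t$ path *locally feasible* if any three or fewer of its arcs lie, in the same order, on some feasible path.

**Proposition 1.** *Every convex combination of locally feasible paths satisfies (3) and all cut inequalities.*

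*Proof.* It suffices to consider one such path $P$. It satisfies (3) because it is elementary. If $P$ misses a fixed arc of a cut inequality, the left-hand side is at most $0$. Otherwise the chosen segment of $P$ contains an arc of the cut. By local feasibility and elementarity, this arc was not discarded. □

### 2.3. The separation problems

**Problem (SPP-SEP).** Subpath Precedence Separation
*Instance:* An RCSPP instance and a rational point $x^*\in Q$.
*Question:* Does $x^*$ violate an inequality (4)?

**Problem (IS-SEP).** Infeasible Subpath Separation
*Instance:* An RCSPP instance and a rational point $x^*\in Q$.
*Question:* Does $x^*$ violate an inequality (5)?

Both problems are in NP, with $(\pi,r)$ as a certificate. Propositions 9 and 10 of [10] establish NP-hardness of two variants. The first allows only $p\ge4$ in (4). The second allows only $p\ge5$ in (5) and prescribes the first and last arcs.

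The first reduction depends on excluding $p=3$. In the notation of [10], the subpath $(e^+_{0,1},e_{1,n+2})$ is infeasible, and its node precedence inequality reads $\bar c\le\bar a_1$ at the constructed point. This fails whenever some knapsack item is smaller than the capacity. The reduction therefore leaves open the complexity of the whole family (4), and of points that survive the polynomial separation routines. It also leaves open strong NP-hardness and approximability.

We will use the equivalence of separation and optimization [8, Theorem 6.4.9]. For a rational polyhedron described by inequalities whose encoding lengths have a given bound, exact separation and exact linear optimization reduce to each other in oracle-polynomial time.

## 3. New valid inequalities and their separation

Inequality (4) asks for enough flow on the admissible continuations of one subpath. Different subpaths ending at the same node may all rely on the same flow, although a feasible path follows at most one of them. The new inequalities make them share it.

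### 3.1. Bundle inequalities

An *anchor* is an arc $e$, or an ordered pair $(e,f)$ of distinct arcs with no path from $head(f)$ to $tail(e)$. It determines a target node $z$, offsets $\alpha^r$, and an affine function $\mu^0$:

| Anchor | $z$ | $\alpha^r$ | $\mu^0(x)$ |
|---|---|---|---|
| $e$ | $t$ | $\sigma^r_{s,tail(e)}$ | $x_e$ |
| $(e,f)$ | $tail(f)$ | $\sigma^r_{s,tail(e)}+w^r_f+\sigma^r_{head(f),t}$ | $x_e+x_f-1$ |

Fix an anchor. For a path $\pi$ with first arc $e$ and last node $v\ne z$, define its set of *continuations*

$$C(\pi)=\{a=(v,j)\in E \mid j\notin V(\pi),\ \ \alpha^r+w^r(\pi)+w^r_a+\sigma^r_{j,z}\le W^r\ \text{ for all } r\}. \tag{6}$$

Let $T$ be the following rooted tree of paths. Its root is the one-arc path $e$. A path ending at $z$ has no children. The children of any other path $\pi$ are the paths $\pi\oplus a$ with $a\in C(\pi)$.

Each $\pi\in T$ gets an affine function $\mu_\pi$. The root gets $\mu^0$, and

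$$\mu_{\pi\oplus a}(x)=\mu_\pi(x)-x\big(C(\pi)\setminus\{a\}\big). \tag{7}$$

A *bundle* is a nonempty set $\Pi\subseteq T$ of paths with a common last node $v\neq z$. Its *bundle inequality* is

$$\sum_{\pi\in\Pi}\mu_\pi(x)\le x\Big(\bigcup_{\pi\in\Pi}C(\pi)\Big). \tag{8}$$

The class of bundle inequalities consists of (8) for all anchors and bundles, in both the given and the reversed instance. The points of $Q$ satisfying all of them form the polytope $Q_{bun}$.

**Proposition 2.** *The bundle inequalities are valid for the RCSPP polytope.*

*Proof.* By symmetry we consider only the given instance. Let $P$ be a feasible path. By (7), $\mu_\pi(x^P)$ does not increase along any branch of $T$. If $P$ misses an arc of the anchor, then $\mu^0(x^P)\le0$, and (8) holds.

Otherwise $\mu^0(x^P)=1$. For an anchor $(e,f)$, the path $P$ uses $e$ before $f$, as there is no path from $head(f)$ to $tail(e)$. So for either kind of anchor, $P$ has a segment $\pi^*$ that starts with $e$ and ends at $z$. Since $P$ is feasible and elementary, every arc of $\pi^*$ after $e$ passes the test in (6). Hence $\pi^*$ is a leaf of $T$.

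Suppose that $\pi\in T$ is not an initial segment of $\pi^*$. Let $\tau$ be their longest common initial segment. They continue from $\tau$ by distinct arcs $a,a^*\in C(\tau)$, with $a^*$ on $P$. Then (7) gives $\mu_\pi(x^P)\le\mu_{\tau\oplus a}(x^P)\le0$.

Thus only initial segments of $\pi^*$ can contribute positive terms to (8). At most one of them ends at $v$, and it contributes at most $1$. If it belongs to $\Pi$, the next arc of $P$ is one of its continuations, so the right-hand side is at least $1$. □

**Proposition 3.** *Every subpath inequality is implied by $x\ge0$ and a bundle inequality with $|\Pi|=1$. Consequently $Q_I\subseteq Q_{bun}\subseteq Q_{sub}$.*

*Proof.* By symmetry it suffices to treat (4) and (5). Use the anchor $e_1$ for (4), and $(e_1,e_{p-1})$ for (5). The path $\pi_2$ is the root of $T$. Since $\pi$ is infeasible for $r$, the test in (6) shows that $\pi_p\notin T$ in the first case, and $\pi_{p-1}\notin T$ in the second.

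Let $k$ be largest with $\pi_k\in T$. Then $k\le p-1$, or $k\le p-2$, respectively. Moreover $i_k\ne z$ and $e_k\notin C(\pi_k)$. The inequality of the bundle $\{\pi_k\}$ is therefore

$$\mu^0(x)\le x(F'),\qquad F'=\bigcup_{l=2}^k\big(C(\pi_l)\setminus\{e_l\}\big).$$

Each arc of $F'$ is a deviation that passes the test for every resource. Hence $F'\subseteq F_{\pi,r}$, or $F'\subseteq\tilde F_{\pi,r}$, respectively. □

The same proof covers the strengthening in [10, Section 2.4] that intersects the right-hand side sets over all resources.

### 3.2. Exact separation

Fix $x^*\ge0$ and an anchor. Call $\pi\in T$ *positive* if $\mu_\pi(x^*)>0$. By (7), the parent of a positive path is positive. Removing nonpositive paths from a bundle cannot decrease its violation, so only positive paths matter.

There may be exponentially many positive paths. The next proposition shows that any sufficiently large part of their tree already contains a violated bundle. Its proof resembles the usual forest argument for basic solutions of transportation problems.

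**Proposition 4.** *Let $T'$ be a subtree of $T$ that contains the root and consists of positive paths. If $x^*$ satisfies (8) for every bundle $\Pi\subseteq T'$, then $T'$ has at most $|E|$ leaves.*

*Proof.* For $v\in V$, let $N_v$ be the set of non-leaf members of $T'$ ending at $v$. Suppose $N_v\ne\emptyset$, so that $v\ne z$. Form a bipartite graph on $N_v\cup\delta^{out}(v)$ by joining $\pi$ to $a$ whenever $\pi\oplus a\in T'$. We claim that this graph is a forest.

Otherwise it has a cycle $\pi^1,a_1,\pi^2,a_2,\dots,\pi^k,a_k$ with $k\ge2$, where indices are taken modulo $k$. As $\pi^i\oplus a_i$ is positive, (7) gives

$$\mu_{\pi^i}(x^*)>x^*\big(C(\pi^i)\setminus\{a_i\}\big),\qquad i=1,\dots,k.$$

Each removed arc $a_i$ belongs to $C(\pi^{i+1})\setminus\{a_{i+1}\}$. So the sets on the right together cover $\bigcup_iC(\pi^i)$. Summing, we obtain

$$\sum_{i=1}^k\mu_{\pi^i}(x^*)>x^*\Big(\bigcup_{i=1}^kC(\pi^i)\Big).$$

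This contradicts the assumption and proves the claim.

Let $ch(\pi)$ be the number of children of $\pi$ in $T'$. Counting the edges of the forest gives

$$\sum_{\pi\in N_v}ch(\pi)\le|N_v|+|\delta^{out}(v)|-1.$$

The number of leaves of $T'$ is therefore

$$1+\sum_{v\in V}\sum_{\pi\in N_v}\big(ch(\pi)-1\big)\le1+\sum_{v:\,N_v\neq\emptyset}\big(|\delta^{out}(v)|-1\big)\le|E|.\qquad\square$$

Next, let $L$ be an explicit list of positive paths ending at $v\ne z$. The inequalities (8) for $\Pi\subseteq L$ are the supply–demand conditions of Gale [5], and one minimum cut tests them all. Build a network with these arcs:

- from a source to each $\pi\in L$, with capacity $\mu_\pi(x^*)$;
- from $\pi$ to each $a\in C(\pi)$, with infinite capacity;
- from each $a\in\delta^{out}(v)$ to a sink, with capacity $x^*_a$.

Among the cuts whose source side meets $L$ in $\Pi$, the least capacity is

$$\sum_{\pi\in L\setminus\Pi}\mu_\pi(x^*)+x^*\Big(\bigcup_{\pi\in\Pi}C(\pi)\Big).$$

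Hence $L$ contains a violated bundle exactly when the minimum cut capacity is less than $\sum_{\pi\in L}\mu_\pi(x^*)$. In that case a minimum cut supplies one.

**Algorithm 1.** Exact separation of bundle inequalities at $x^*$

1. For each anchor of the given or the reversed instance with $\mu^0(x^*)>0$:
   - (a) Let $T'$ consist of the root of $T$.
   - (b) While $T'$ has at most $|E|$ leaves and some member of $T'$ has a positive child outside $T'$, add one such child.
   - (c) For each $v\ne z$, apply the minimum cut test to the members of $T'$ ending at $v$. If it finds a violated bundle, return that bundle.
2. Report that all bundle inequalities hold.

**Theorem 1.** *For every RCSPP instance as defined in Section 1 and every rational $x^*\ge0$, Algorithm 1 finds a violated bundle inequality or correctly reports that none exists. It runs in strongly polynomial time and uses $O(n|E|^2)$ minimum cut computations on networks with $O(|E|)$ nodes. Any bundle it returns has at most $|E|+1$ paths.*

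*Proof.* A returned inequality is violated by construction. An anchor with $\mu^0(x^*)\le0$ has no positive path, and hence no violated bundle.

Suppose that step (c) finds nothing for some anchor. By Proposition 4, $T'$ has at most $|E|$ leaves. Step (b) therefore stopped because $T'$ contained every positive path. So this anchor has no violated bundle at all, which proves correctness.

Adding a child raises the number of leaves by at most one, so $T'$ always has at most $|E|+1$ leaves. The paths on one branch have distinct last nodes. Thus at most $|E|+1$ members of $T'$ end at any given node, and $|T'|\le n(|E|+1)$.

The distances $\sigma^r$ take $O(mn^3)$ operations to compute. The continuations and children of one path then take $O(mn)$ operations. There are $O(|E|^2)$ anchors, each needing at most $n$ minimum cuts of the stated size. Minimum cuts can be found in strongly polynomial time, and all numbers involved have polynomial encoding length. □

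**Corollary 1.** *A linear function can be optimized over $Q_{bun}$ in polynomial time. The same holds if the cut inequalities are added.*

*Proof.* By Theorem 1, bundles with at most $|E|+1$ paths suffice to describe $Q_{bun}$. Their inequalities have integer coefficients and constant terms of absolute value at most $|E|+2$. Check the constraints of $Q$ directly, use Algorithm 1, and apply the equivalence of separation and optimization. The cut inequalities have coefficients in $\{0,\pm1\}$ and polynomial separation routines of their own. □

## 4. Complexity of separating the subpath inequalities

Algorithm 1 may return a bundle inequality when no subpath inequality is violated, so it does not decide SPP-SEP or IS-SEP. We now turn to those problems.

### 4.1. A common part of the reductions

Both reductions use one resource with nonnegative weights. Values of arcs refer to the point $x^*$ being constructed. A *detour* from $u$ to $v$ is a two-arc path of weight $0$ through a new node with no other incident arcs. Its two arcs have the same value, called the value of the detour.

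A *start chain of weight $M$* has nodes $s=u_0,u_1,\dots,u_4$ and arcs $h_j=(u_{j-1},u_j)$, $j=1,\dots,4$. Each $h_j$ has weight $M$ and value $1/2$, and is accompanied by a detour from $u_{j-1}$ to $u_j$ of value $0$.

**Proposition 5.** *Let $x^*\in Q$, and let $G$ contain a start chain of weight $M$, where $4M\le W$. Assume the following.*

*(a) For a node $q$ outside the chain, $f=(q,t)$ is the only arc leaving $q$ and the only arc entering $t$. Also $w_f=0$, and $\sigma_{s,v}=\sigma_{v,q}=0$ for all $v\ne t$.*

*(b) Every path of weight greater than $W$ begins with $h_1,\dots,h_4$.*

*(c) Every $a\in\delta^{in}(q)$ with $x^*_a>0$ satisfies $M+\sigma_{u_1,tail(a)}+w_a\le W$.*

*(d) There is an arc $(y,u_4)$ with $y\ne u_3$, weight $0$ and value $1/2$, that has the following property. If $w(\pi)>W$ and $g$ is the last arc of $\pi$ other than $f$, then either $x^*_g=0$, or $x^*_g\le1/2$ and $\pi$ does not visit $y$ after $u_4$.*

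*Then:*

*(i) A subpath $\pi$ is infeasible if and only if $w(\pi)>W$. A deviation $a$ at an inner node $i_k$ belongs to $F_\pi$ if and only if $w(\pi_k)+w_a\le W$.*

*(ii) Every $s$–$t$ path is locally feasible.*

*(iii) If an infeasible subpath ends with $f$, its inequalities (4) and (5) have the same violation at $x^*$. All other inequalities (5) hold at $x^*$.*

*(iv) All reverse subpath inequalities hold at $x^*$.*

*Proof.* Part (i) follows from (a).

For (ii), an infeasible $s$–$t$ path contains all four arcs $h_j$. Any three of its arcs omit some $h_j$. Replacing that arc by its detour gives a path through the same three arcs, and this path is feasible by (b).

Now let $\pi$ be infeasible and let $g$ be as in (d). The first arc of $\pi$ has value $1/2$, and $x^*_f=1$. If $\pi$ does not end with $f$, the left-hand sides of (5) and its reverse are at most $0$. If it ends with $f$, then (a) gives $\tilde F_\pi=F_\pi$, and (4) and (5) both have left-hand side $1/2$. This proves (iii).

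When $\pi$ ends with $f$, the arcs of $\delta^{in}(q)\setminus\{g\}$ are reverse deviations of total value $1-x^*_g\ge1/2$. By (c), those of positive value are counted in both reverse inequalities. So the reverse of (5) holds.

For the reverse of (4), whether or not $\pi$ ends with $f$, it remains to find counted value at least $x^*_g$ at nodes other than $q$. We may assume $x^*_g>0$. Since $4M\le W$, the node $u_4$ is an inner node of $\pi$. By (d), $(y,u_4)$ is a reverse deviation of value $1/2\ge x_g^*$. It is counted, because the part of $\pi$ starting at $u_4$ has weight at most $W$ by (b). □

### 4.2. Acyclic digraphs

We reduce from the following NP-complete problem [6].

**Problem (SS).** Subset Sum
*Instance:* Positive integers $b_1,\dots,b_N$ and $B$, with $B\le\sum_ib_i$.
*Question:* Is there $J\subseteq\{1,\dots,N\}$ with $b(J):=\sum_{i\in J}b_i=B$?

**Theorem 2.** *SPP-SEP and IS-SEP are NP-complete for acyclic digraphs with one resource and nonnegative weights. This holds even if $x^*$ satisfies (3), all cut inequalities, and all reverse subpath inequalities.*

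*Proof.* Given an instance of SS, put

$$M=1+\sum_{i=1}^Nb_i,\qquad W=5M-1,\qquad\theta_i=2^{-i-1},\qquad\eta=\frac{\theta_N}{2M},\qquad b_0=0.$$

Take a start chain of weight $M$, set $v_0=u_4$, and add nodes $v_1,\dots,v_N,q,t$ with these connections:

| Connection | Weight | Value |
|---|---|---|
| arc $(s,v_0)$ | $0$ | $1/2$ |
| arc $(v_{i-1},v_i)$, $1\le i\le N$ | $b_i$ | $\theta_i$ |
| detour from $v_{i-1}$ to $v_i$, $1\le i\le N$ | $0$ | $\theta_i+\eta b_i$ |
| arc $d_i=(v_i,q)$, $0\le i<N$ | $M$ | $\theta_i+\eta(b_i-b_{i+1})$ |
| arc $d_N=(v_N,q)$ | $M-B$ | $\theta_N+\eta(b_N+B+1)$ |
| detour from $v_N$ to $q$ | $0$ | $\theta_N-\eta(B+1)$ |
| arc $f=(q,t)$ | $0$ | $1$ |

The graph is acyclic, and the construction has polynomial encoding length. Since $\eta b_i<\theta_N/2$ and $\eta(B+1)\le\theta_N/2$, every arc except $f$ has value in $[0,1/2]$. The inflow and the outflow at $v_i$ both equal $2\theta_i+\eta b_i$, and it follows that (1) holds. The resource consumption is at most $2M+(M-1)+M\le W$. Thus $x^*\in Q$.

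We check the assumptions of Proposition 5. The detours give (a). A path contains at most one $d_i$, so a path missing some $h_j$ has weight at most $3M+(M-1)+M=W$. This gives (b). The left-hand side in (c) is at most $2M$. Finally, (d) holds with $y=s$.

A unit flow in an acyclic digraph is a convex combination of $s$–$t$ paths. Propositions 1 and 5 therefore show that $x^*$ satisfies (3), the cut inequalities, and the reverse subpath inequalities.

It remains to evaluate (4). A path containing no $d_i$ has weight at most $4M+(M-1)=W$. So an infeasible subpath $\pi$ starts with $h_1,\dots,h_4$, proceeds to some $v_i$, takes $d_i$, and possibly takes $f$. Let $J$ be the set of $j\le i$ for which it uses the arc $(v_{j-1},v_j)$ rather than the detour. Such a path is infeasible exactly when $i<N$, or when $i=N$ and $b(J)\ge B$.

Deviations within the start chain have value $0$. At $v_{j-1}$, for $1\le j\le i$, the set $F_\pi$ contains the first arc of the unused connection to $v_j$. It does not contain $d_{j-1}$, since $5M>W$. These nodes contribute

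$$\sum_{j=1}^i\theta_j+\eta\, b(J)=\tfrac12-\theta_i+\eta\, b(J).$$

If $i<N$, both connections from $v_i$ to $v_{i+1}$ are also counted. Their total value is $\theta_i+\eta b_{i+1}$, so $x^*(F_\pi)>1/2$ and (4) holds.

If $i=N$, the only further contribution is the detour from $v_N$ to $q$. Hence

$$x^*(F_\pi)=\tfrac12+\eta\,\big(b(J)-B-1\big).$$

The left-hand side of (4) is $1/2$, and $b(J)$ is an integer with $b(J)\ge B$. So (4) is violated exactly when $b(J)=B$.

This calculation does not depend on whether $\pi$ includes $f$. By Proposition 5(iii), SPP-SEP and IS-SEP both have the same answer as the instance of SS. □

**Corollary 2.** *Linear optimization over $Q_{sub}$ is NP-hard under Turing reductions, even for acyclic digraphs with one resource. The same holds if the cut inequalities are added.*

*Proof.* The point constructed above belongs to either polytope exactly when the instance of SS has no solution. Both polytopes are described by inequalities of polynomial encoding length. An optimization oracle would therefore decide membership in oracle-polynomial time. □

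The construction also shows that bundles with several paths give new cuts.

**Example 1.** Take $N=2$, $b_1=b_2=2$ and $B=1$, so that $\eta=1/80$. This instance of SS has no solution, so $x^*$ satisfies every subpath inequality and every cut inequality.

For the anchor $h_1$, consider the two paths that start with $h_1,\dots,h_4$ and end at $v_1$. Their $\mu$-values are $1/4-2\eta$ and $1/4$. They have the same continuations, of total value $1/4+2\eta$. Their bundle inequality reads $19/40\le11/40$, and is violated by $1/5$.

### 4.3. General digraphs

Fortune, Hopcroft and Wyllie [4] proved that the following problem is NP-complete.

**Problem (2DP).** Two Disjoint Paths
*Instance:* A digraph $H$ and distinct nodes $s_1,t_1,s_2,t_2$.
*Question:* Does $H$ contain an $s_1$–$t_1$ path and an $s_2$–$t_2$ path with no common node?

**Theorem 3.** *SPP-SEP and IS-SEP are strongly NP-complete. More precisely, consider instances with one resource, weights in $\{0,1,2\}$ and $W=5$, where $x^*$ is a half-integral vertex of $Q$ satisfying (3) and all cut inequalities. It is NP-hard to distinguish between these two cases:*

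- *$x^*$ satisfies all subpath inequalities;*
- *$x^*$ violates both an inequality (4) and an inequality (5) by $1/2$.*

*Proof.* Take an instance of 2DP. Delete the arc $(t_1,s_2)$ if it is present, since no solution can use it. Give all arcs of $H$ weight $0$. Add a node $t_2'$ and the arcs $(t_1,s_2)$ and $(t_2,t_2')$, both of weight $1$. Call the result $H'$.

Take a start chain of weight $1$ and new nodes $v_1,v_2,v_3,y,q,t$. Add the arcs needed to form the paths

$$P_1=(s,u_1,u_2,u_3,u_4,v_1,v_2,v_3,q,t),\qquad P_2=(s,v_2,v_3,y,u_4,v_1,q,t).$$

Of these new arcs, $(s,v_2)$, $(v_1,q)$ and $(v_3,q)$ have weight $2$, and the others have weight $0$. Finally add the following arcs of weight $0$: $(y,q)$, $(y,s_1)$, and both $(s,v)$ and $(v,q)$ for every node $v$ of $H'$. Put $W=5$ and

$$x^*=\tfrac12\big(x^{P_1}+x^{P_2}\big).$$

We first show that $x^*$ is a vertex of $Q$. Since $w(P_1)=6$ and $w(P_2)=4$, it lies in $Q$ and (2) is tight. Ignoring directions, its fractional arcs form the single cycle

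$$s,\,u_1,\,u_2,\,u_3,\,u_4,\,y,\,v_3,\,q,\,v_1,\,v_2,\,s.$$

If $x^*\pm\xi\in Q$, then $\xi$ is a circulation supported on this cycle, and hence a multiple of $x^{P_1}-x^{P_2}$. Tightness of (2) forces $w^T\xi=0$, so $\xi=0$.

Next we list the paths of weight greater than $5$. A path using $(s,v_2)$ uses no $h_j$. The graph $H'$ can be left only towards $q$. Hence the arcs $(v_1,q)$, $(v_3,q)$ and the two unit arcs of $H'$ together contribute at most $2$ to any path. A path of weight at least $6$ must therefore begin with $h_1,\dots,h_4$ and continue from $u_4$ in one of three ways:

- (A) through $v_1,q$, possibly followed by $t$;
- (B) through $v_1,v_2,v_3,q$, possibly followed by $t$;
- (C) through $v_1,v_2,v_3,y,s_1$, then within $H'$ over both unit arcs to $t_2'$, possibly followed by $q$ or by $q,t$.

In (C), the arc $(t_1,s_2)$ precedes $(t_2,t_2')$, because the only arc leaving $t_2'$ goes to $q$. So a path of type (C) exists exactly when the instance of 2DP has a solution.

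We check the assumptions of Proposition 5. The path along the four detours and then through $v_1,v_2,v_3,y,q$ has weight $0$. It contains every node outside $H'$ except $t$. Together with the arcs $(s,v)$ and $(v,q)$ for $v$ in $H'$, this gives (a). We have just proved (b). The left-hand side in (c) equals $3$. For (d), use the arc $(y,u_4)$. Paths of types (A) and (B) avoid $y$ and have $x^*_g=1/2$, while paths of type (C) have $x^*_g=0$.

By Propositions 1 and 5, $x^*$ satisfies (3), the cut inequalities, and the reverse subpath inequalities.

Every inequality (4) has left-hand side $1/2$. For type (A), $F_\pi$ contains $(v_1,v_2)$. For type (B), it contains $(v_3,y)$. Each of these arcs has value $1/2$, so these inequalities hold.

For type (C), the arcs of positive value that leave an inner node of $\pi$ and are not on $\pi$ are $(v_1,q)$, $(v_3,q)$ and $(y,u_4)$. The first two fail the resource test, since $4+2>5$. The third returns to an earlier node and is not a deviation. Hence $x^*(F_\pi)=0$, and (4) is violated by $1/2$.

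Every path of type (C) extends to one ending with $f=(q,t)$. Proposition 5(iii) now gives the assertions about (5). □

In both reductions, every infeasible subpath has at least five arcs and starts with $h_1$, and a violated one can be chosen to end with $f$. Theorems 2 and 3 therefore also apply to the restricted problems of [10].

### 4.4. Algorithms for acyclic digraphs

The last result uses the standard techniques of node labeling [11] and rounding [9].

**Proposition 6.** *Let $G$ be acyclic, let $x^*\in Q$ be rational, and fix one of the four subpath families.*

*(i) If some member is violated, a most violated member can be found in time polynomial in the input size and $\min\{D,w_{\max}\}$. Here $D$ is the least common denominator of the entries of $x^*$, and $w_{\max}=\max_{e,r}|w^r_e|$.*

*(ii) Let $\varepsilon>0$ be rational. If the maximum violation $\nu$ exceeds $\varepsilon$, a member violated by at least $\nu-\varepsilon$ can be found in time polynomial in the input size and $1/\varepsilon$.*

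*Proof.* By symmetry, consider (4) or (5). Enumerate the resource $r$ and the anchor, which is the first arc $e$ for (4), and the pair of first and last arcs for (5). The left-hand side is then fixed and at most $1$. Let $z$ and $\alpha^r$ be as in Section 3.1.

Given arc values $\hat x\ge0$, define the *price* of a path $\pi$ starting with $e$ as the total $\hat x$-value of the deviations $a$ at its inner nodes $i_k$ that satisfy

$$\alpha^r+w^r(\pi_k)+w^r_a+\sigma^r_{head(a),z}\le W^r .$$

We seek a cheapest such path whose last node $v\ne head(e)$ satisfies $\alpha^r+w^r(\pi)+\sigma^r_{v,z}>W^r$. For (5) we also require $v=z$, and append the last arc afterwards. For $\hat x=x^*$, the price is the right-hand side of the resulting inequality.

As $G$ is acyclic, every extension of a path is elementary, and every arc leaving $i_k$ other than $e_k$ is a deviation. The price increase from appending an arc thus depends only on that arc and on $w^r(\pi)$. It is nonnegative, and it is nonincreasing in $w^r(\pi)$.

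Say that one path *dominates* another with the same last node if it has no smaller weight and no greater price. By the previous paragraph, common extensions preserve domination. A dominating path also meets the final condition whenever the dominated one does. We may therefore process the nodes in topological order, keeping one path for each undominated weight–price pair with price below $1$.

With $\hat x=x^*$, at most $\min\{D,\,2nw_{\max}+1\}$ paths are kept at each node. This proves (i).

For (ii), obtain $\hat x$ by rounding each entry of $x^*$ up to a multiple of $\varepsilon/|E|$. At most $|E|/\varepsilon+1$ paths are then kept at each node. Rounding increases any price by at most $\varepsilon$. The path of a most violated inequality has rounded price at most $1-\nu+\varepsilon<1$. For its anchor and resource, the algorithm finds a path of no greater rounded price, and the inequality of that path is violated by at least $\nu-\varepsilon$. □

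## 5. Conclusions

For elementary subpaths, separating the subpath precedence and infeasible subpath inequalities is weakly NP-complete in acyclic digraphs and strongly NP-complete in general digraphs. The hardness persists at points that satisfy all cut inequalities. Nevertheless, a bound at least as strong as the one they give can be computed in polynomial time, because the bundle inequalities imply them and are separated by minimum cuts.

We have not tested the bundle inequalities computationally. Their effect in Branch-and-Cut, and the conditions under which they define facets, remain to be studied.
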